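\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}^s(M)}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{A short proof of exact reachability\\ on groups of diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a bracket-generating family of smooth vector fields on a compact manifold of dimension $d$, and an integer $s>d/2+1$. The horizontal vector fields of class $H^s$ define a right-invariant sub-Riemannian distance on the identity component of the group of $H^s$ diffeomorphisms. Arguill\`ere and Tr\'elat proved that this distance is finite, induces the manifold topology, and satisfies the upper ball-box estimate. We give a short proof of their theorem, which rests on one ordinary differential equation in finite dimension and uses no commutators of flows. The estimate is obtained for an explicit submersion of class $\mathcal{C}^\infty$. When the distribution has constant rank and the chosen brackets are adapted to the filtration by length, we also obtain the other half of the ball-box theorem.
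\end{abstract}

\tableofcontents

\section{Introduction}
Our aim is to give a simple proof of the main reachability result of Arguill\`ere and Tr\'elat \cite[Theorem 6]{AT}, a version of the Chow-Rashevski and ball-box theorems for groups of Sobolev diffeomorphisms.

Let $X_1,\dots,X_r$ be bracket-generating vector fields on a compact manifold $M$. A path of diffeomorphisms is horizontal when it moves every point of $M$ tangentially to the span of the $X_i$. Such paths occur in shape analysis and in nonholonomic versions of Moser's theorem (see \cite{AT,KL}). The theorem says that every element of the identity component $\D$ of the group of $H^s$ diffeomorphisms is joined to the identity by a horizontal path, and that a displacement of size $\varepsilon^j$ along a bracket of length $j$ costs a length of order at most $\varepsilon$.

\medskip

Exact reachability for smooth diffeomorphisms is due to Agrachev and Caponigro \cite{AC}, whose result contains no length estimate. The proof of the estimate in \cite{AT} transposes the commutator proof of the Chow-Rashevski theorem to the Hilbert manifold $\D$. It constructs smooth horizontal vector fields on $\D$, computes their iterated Lie brackets, and expands commutators of their flows. The commutators are then reparametrized by fractional powers of the $H^s$ norm, and the resulting map has to be shown to be $\mathcal{C}^1$ at the origin. The extension to Banach manifolds in \cite[Theorem 5]{Ar} follows the same scheme. Both papers leave the opposite estimate open.

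None of these operations is needed. We fix a closed loop made of flows of $\varepsilon X_1,\dots,\varepsilon X_r$, and we vary the durations of its arcs. To first order, the end-point moves along conjugates such as
$$
(e^{\varepsilon tX_1})_*(\varepsilon X_2)=\varepsilon X_2-t\,\varepsilon^2[X_1,X_2]+\cdots,
$$
in which each bracket already carries the right power of $\varepsilon$. For a suitable loop, the matrix of coefficients has full rank, even at $\varepsilon=0$. Solving a differential equation for the durations, we then make the end-point follow \emph{exactly} the flow of any small combination of the rescaled brackets. All of this takes place on $M$ and is smooth in the parameters. The theorem follows by replacing the parameters with functions of class $H^s$.

\medskip

Several ingredients have earlier sources. Conjugated vector fields are the tool of Sussmann's orbit theorem \cite{Su}. They are applied to diffeomorphisms, with flow times depending on the initial point, in \cite[Proposition 4.1]{AC}, and in explicit form for the standard contact structure in \cite[Proposition 3.1]{He}. Our Lemma \ref{lem_subst} is a variant of this device and of the length computation in \cite[Appendix A, Steps 2--3]{AT}. Linearizing along a loop is Coron's return method \cite{Co}. The rescaled brackets and their exponentials come from Nagel, Stein and Wainger \cite{NSW}. Expansions of the derivative of a product of flows, combined with path lifting, are used for the finite-dimensional ball-box theorem in \cite{MM}, and exact composition formulas in which $\varepsilon$ is a variable appear in \cite[Theorem 3.2]{Mo}. What we add is the exact factorization of Proposition \ref{prop_fact}, with its short proof, and the observation that it yields the theorem of \cite{AT} directly. No result of these papers is used in our proofs.

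\medskip

Section \ref{sec_setting} fixes the framework. In Section \ref{sec_reach} we state the theorem and prove it. Appendix \ref{app}, which is not needed for that proof, derives the opposite estimate for distributions of constant rank and adapted families of brackets.

\section{Sub-Riemannian structure on the group of diffeomorphisms}\label{sec_setting}
Throughout, $M$ is a smooth compact oriented Riemannian manifold without boundary, of dimension $d$, and $s>d/2+1$ is an integer. We embed $M$ in some $\R^q$, so that vector fields on $M$ and maps from $M$ to $M$ are $\R^q$-valued functions. All $H^s$ norms are denoted by $\Vert\cdot\Vert_s$.

\subsection{The manifold $\D$}
Let $\D$ be the connected component of $e=\mathrm{id}_M$ in the group of diffeomorphisms of class $H^s$, and let $\Gamma^s(TM)$ be the space of $H^s$ vector fields. We use the following classical facts (see \cite{EM,IKT,Pa}).
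\begin{itemize}
\item[(F1)] $H^s(M)$ is a Banach algebra, continuously embedded in $\mathcal{C}^1(M)$. The set $\D$ is open in the Hilbert submanifold $H^s(M,M)$ of $H^s(M,\R^q)$, with $T_e\D=\Gamma^s(TM)$. It is a topological group, and $(f,\psi)\mapsto f\circ\psi$ is continuous from $H^s(M)\times\D$ to $H^s(M)$.
\item[(F2)] If $O\subset\R^n$ is open and $F:O\times M\to\R^{n'}$ is smooth, then $a\mapsto F(a(\cdot),\cdot)$ is smooth from the open set $\{a\in H^s(M,\R^n)\mid a(M)\subset O\}$ to $H^s(M,\R^{n'})$, and its differential is computed pointwise.
\end{itemize}

\subsection{Horizontal curves and distance}
Let $X_1,\dots,X_r$ be smooth vector fields on $M$, and let $\Delta_x$ be their span at $x$. The dimension of $\Delta_x$ may vary. As in \cite{AT}, the space
$$
\mathcal{H}_e=\{X\in\Gamma^s(TM)\mid X(x)\in\Delta_x\ \text{for every}\ x\in M\}
$$
carries a Hilbert norm $\vert\cdot\vert_e$ equivalent to $\Vert\cdot\Vert_s$. A curve $\psi(\cdot)\in H^1(0,1;\D)$ is \emph{horizontal} if $\dot\psi(t)=X(t)\circ\psi(t)$ with $X(\cdot)\in L^2(0,1;\mathcal{H}_e)$. We call $X(\cdot)$ its \emph{logarithmic velocity} and $\int_0^1\vert X(t)\vert_e\,\d t$ its \emph{length}. The infimum of the lengths of horizontal curves joining two elements is denoted by $d_{SR}$. It is right-invariant, so that $\mathcal{R}(e)=\{\psi\mid d_{SR}(e,\psi)<+\infty\}$ is a subgroup of $\D$.

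\begin{lemma}\label{lem_local}
There exist $\rho,K,c>0$ such that $\mathcal{O}=\{\psi\in H^s(M,M)\mid\Vert\psi-e\Vert_s\leq\rho\}$ is contained in $\D$ and:
\begin{enumerate}
\item $\Vert f\circ\psi^{\pm1}\Vert_s\leq K\Vert f\Vert_s$ for all $\psi\in\mathcal{O}$ and $f\in H^s(M)$;
\item a horizontal curve starting at $e$, of length $L<c\rho$, stays in $\mathcal{O}$, and its end-point $\psi$ satisfies $\Vert\psi-e\Vert_s\leq L/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $(f,\psi)\mapsto f\circ\psi^{\pm1}$ are continuous at $(0,e)$ and linear in $f$, which gives the first point. It follows that $\Vert\dot\psi(t)\Vert_s\leq\vert X(t)\vert_e/c$ for some $c>0$, as long as the curve is in $\mathcal{O}$. Up to its first exit time we thus have $\Vert\psi(t)-e\Vert_s\leq L/c<\rho$, so it never exits.
\end{proof}

\section{Exact reachability}\label{sec_reach}

\subsection{Statement of the results}
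For a multi-index $I=(i_1,\dots,i_j)\in\{1,\dots,r\}^j$, we write $\vert I\vert=j$ and $X_I=[X_{i_1},[\dots,[X_{i_{j-1}},X_{i_j}]\dots]]$. Since $M$ is compact, the family $(X_1,\dots,X_r)$ is bracket-generating if and only if there are $I_1,\dots,I_m$ such that
\begin{equation}\label{span}
T_xM=\mathrm{Span}(X_{I_1}(x),\dots,X_{I_m}(x))\quad\text{for every }x\in M.
\end{equation}
We fix any such multi-indices, and we set $j_k=\vert I_k\vert$ and $N=\max_kj_k$. The flow of a smooth vector field $X$ is denoted by $e^{tX}$. For $u\in H^s(M,\R^m)$, we define $\phi(u):M\to M$ by
$$
\phi(u)(x)=e^{u_1(x)X_{I_1}+\dots+u_m(x)X_{I_m}}(x).
$$
The coefficients are frozen at the initial point: $\phi(u)(x)=y(1)$, where $\dot y=\sum_ku_k(x)X_{I_k}(y)$ and $y(0)=x$.

\begin{theorem}\label{thm_main}
Assume \eqref{span}. There exist $C>0$ and a neighborhood $\mathcal{U}$ of $0$ in $H^s(M,\R^m)$ such that $\phi:\mathcal{U}\to\D$ is a $\mathcal{C}^\infty$ submersion, $\phi(0)=e$, and
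\begin{equation}\label{upper}
d_{SR}(e,\phi(u))\leq C\sum_{k=1}^m\Vert u_k\Vert_s^{1/j_k}\quad\text{for every }u\in\mathcal{U}.
\end{equation}
Moreover $\mathcal{R}(e)=\D$, and $d_{SR}$ induces the manifold topology of $\D$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 6]{AT}, which asserts the same conclusions for some submersion of class $\mathcal{C}^1$.
\end{remark}

We say that $(I_1,\dots,I_m)$ is \emph{adapted} if the $I_k$ are distinct and if each $X_I$ with $\vert I\vert\leq N$ is a combination, with smooth coefficients, of the $X_{I_k}$ with $j_k\leq\vert I\vert$. The family of all multi-indices of length at most $N$ is always adapted.

\begin{theorem}\label{thm_converse}
Assume \eqref{span}, that $\Delta$ has constant rank, and that $(I_1,\dots,I_m)$ is adapted. There exists $C>0$ such that every $\psi$ close enough to $e$ can be written as $\phi(u)$, with $u\in\mathcal{U}$ and
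\begin{equation}\label{lower}
\sum_{k=1}^m\Vert u_k\Vert_s^{1/j_k}\leq C\,d_{SR}(e,\phi(u)).
\end{equation}
If in addition $m=d$, then \eqref{lower} holds for every $u$ close enough to $0$.
\end{theorem}

Theorem \ref{thm_converse} is proved in Appendix \ref{app}.

\begin{remark}
When $m>d$, there are arbitrarily small $u\neq0$ with $\phi(u)=e$, so \eqref{lower} cannot hold for every small $u$.
\end{remark}

\subsection{Proof of Theorem \ref{thm_main}}
The first three steps take place on $M$ and involve only smooth objects. By \eqref{span}, the bundle map $M\times\R^m\to TM$ defined by the $X_{I_k}$ has a smooth right inverse. Hence every vector field is a combination of the $X_{I_k}$ with coefficients as regular as the field itself, parameters included.

\paragraph{Step 1: Differential of a product of flows.}
Let $V$ be the Euclidean space with orthonormal basis $(b_I)_{1\leq\vert I\vert\leq N}$. For $a=\sum a_Ib_I\in V$ and $\varepsilon\in\R$, we set
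$$
Z^\varepsilon_a=\sum_{\vert I\vert\leq N}a_I\,\varepsilon^{\vert I\vert}X_I .
$$
Let $S_i$ be the endomorphism of $V$ given by $S_ib_I=b_{(i,I)}$ if $\vert I\vert<N$, and $S_ib_I=0$ if $\vert I\vert=N$. We write $O(\varepsilon^{N+1})$ for the product of $\varepsilon^{N+1}$ and a vector field that depends smoothly on $\varepsilon$ and on the other parameters.

We have $\frac{\d}{\d\tau}(e^{\tau X})_*Y=-(e^{\tau X})_*[X,Y]$. Expand $(e^{\tau X_i})_*X_I$ by Taylor's formula to order $N-\vert I\vert$, take $\tau=\varepsilon t$, and multiply by $\varepsilon^{\vert I\vert}$. This gives
\begin{equation}\label{taylor}
(e^{\varepsilon tX_i})_*Z^\varepsilon_a=Z^\varepsilon_{e^{-tS_i}a}+O(\varepsilon^{N+1}).
\end{equation}

Given indices $i_1,\dots,i_n\in\{1,\dots,r\}$ and $t\in\R^n$, we set
$$
W(t)=e^{t_1X_{i_1}}\circ\dots\circ e^{t_nX_{i_n}},\qquad
p_k(t)=e^{-t_1S_{i_1}}\cdots e^{-t_{k-1}S_{i_{k-1}}}\,b_{i_k}\in V .
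$$
By the chain rule and \eqref{taylor}, the derivative of $W(\varepsilon t)(x)$ with respect to $t_k$ is the value at $W(\varepsilon t)(x)$ of the vector field
$$
(e^{\varepsilon t_1X_{i_1}})_*\cdots(e^{\varepsilon t_{k-1}X_{i_{k-1}}})_*(\varepsilon X_{i_k})=Z^\varepsilon_{p_k(t)}+O(\varepsilon^{N+1}).
$$
The remainder has the form $\varepsilon^{N+1}\sum_lc_lX_{I_l}=\varepsilon\sum_l(\varepsilon^{N-j_l}c_l)\,\varepsilon^{j_l}X_{I_l}$, with smooth $c_l$. It is therefore a combination of the fields $\varepsilon^{\vert I\vert}X_I$ with smooth coefficients that vanish at $\varepsilon=0$. We conclude that there is a linear map $A(\varepsilon,t,x):\R^n\to V$, smooth in $(\varepsilon,t,x)$, such that
\begin{equation}\label{diff}
\partial_t\big(W(\varepsilon t)(x)\big).h=Z^\varepsilon_{A(\varepsilon,t,x)h}\big(W(\varepsilon t)(x)\big)\quad\text{for every }h\in\R^n,
\end{equation}
and such that the columns of $A(0,t,x)$ are $p_1(t),\dots,p_n(t)$.

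\paragraph{Step 2: Choice of a loop.}

\begin{lemma}\label{lem_loop}
There exist indices $i_1,\dots,i_n$ and $t^0\in\R^n$ such that $W(\varepsilon t^0)=e$ for every $\varepsilon$, and $p_1(t^0),\dots,p_n(t^0)$ span $V$.
\end{lemma}

\begin{proof}
Consider all the vectors $e^{-\tau_1S_{l_1}}\cdots e^{-\tau_\nu S_{l_\nu}}b_l$, with $\nu\geq0$, real $\tau_1,\dots,\tau_\nu$, and $l_1,\dots,l_\nu,l\in\{1,\dots,r\}$. Their span contains $b_1,\dots,b_r$. It is invariant under every $e^{\tau S_i}$, hence under every $S_i$. So it contains every $b_I$ and is equal to $V$.

Choose finitely many of these vectors that span $V$. To each of them, associate the block of indices $(l_1,\dots,l_\nu,l,l_\nu,\dots,l_1)$ with times $(\tau_1,\dots,\tau_\nu,0,-\tau_\nu,\dots,-\tau_1)$, and concatenate the blocks. Within each block the flows cancel, and so do the matrix exponentials. Thus $W(\varepsilon t^0)=e$, and if $k$ is the middle position of a block, then $p_k(t^0)$ is the chosen vector.
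\end{proof}

From now on, $W$ is the product given by Lemma \ref{lem_loop}.

\paragraph{Step 3: Exact factorization.}

\begin{proposition}\label{prop_fact}
There is a smooth $\R^n$-valued map $T(\varepsilon,a,x)$, defined for $(\varepsilon,a)$ in a neighborhood of $0$ in $\R\times V$ and for all $x\in M$, such that
\begin{equation}\label{fact}
e^{Z^\varepsilon_a}(x)=W\big(\varepsilon\,T(\varepsilon,a,x)\big)(x).
\end{equation}
\end{proposition}

\begin{proof}
The map $A(0,t^0,x)$ is onto. As $M$ is compact, $A(\varepsilon,t,x)$ is onto for all $x$ when $(\varepsilon,t)$ is close to $(0,t^0)$. There it has the smooth right inverse $B=A^*(AA^*)^{-1}$. Consider the Cauchy problem
\begin{equation}\label{ode}
\dot t(\tau)=B(\varepsilon,t(\tau),x)\,a,\qquad t(0)=t^0 .
\end{equation}
For $(\varepsilon,a)$ small, uniformly in $x$, its solution is defined on $[0,1]$, and $T(\varepsilon,a,x)=t(1)$ is smooth. The curve $y(\tau)=W(\varepsilon t(\tau))(x)$ starts at $x$ by Lemma \ref{lem_loop}, and satisfies $\dot y=Z^\varepsilon_a(y)$ by \eqref{diff}. Hence $y(1)=e^{Z_a^\varepsilon}(x)$.
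\end{proof}

\paragraph{Step 4: Times depending on the initial point.}
For $\theta\in H^s(M,\R^n)$, we define $W[\theta]:M\to M$ by $W[\theta](x)=W(\theta(x))(x)$.

\begin{lemma}\label{lem_subst}
There exist $\eta,C_1>0$ such that $W[\theta]\in\D$ and $d_{SR}(e,W[\theta])\leq C_1\Vert\theta\Vert_s$ whenever $\Vert\theta\Vert_s\leq\eta$.
\end{lemma}

\begin{proof}
By (F2), $\theta\mapsto W[\theta]$ is smooth. Since $W[0]=e$, it maps a ball $\Vert\theta\Vert_s\leq\eta$ into the set $\mathcal{O}$ of Lemma \ref{lem_local}. For $\theta$ in this ball and $1\leq k\leq n$, the smooth curve
$$
\psi(\tau)=W[0,\dots,0,\tau\theta_k,\theta_{k+1},\dots,\theta_n],\qquad\tau\in[0,1],
$$
lies in $\mathcal{O}$ and satisfies $\dot\psi=\theta_k\,(X_{i_k}\circ\psi)$. Its logarithmic velocity is $(\theta_k\circ\psi(\tau)^{-1})X_{i_k}$. This field belongs to $\mathcal{H}_e$, is continuous in $\tau$ by (F1), and has norm at most a constant times $\Vert\theta_k\Vert_s$ by Lemma \ref{lem_local}. Taken in the order $k=n,\dots,1$, these horizontal curves join $e$ to $W[\theta]$.
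\end{proof}

\paragraph{Step 5: Proof of the estimate and of its consequences.}
By (F2), $\phi$ is smooth, with $\phi(0)=e$ and $\d\phi(0).h=\sum_kh_kX_{I_k}$. This differential is onto $\Gamma^s(TM)$. Surjectivity is an open condition for operators between Hilbert spaces, so $\phi$ is a submersion into $\D$ near $0$.

Apply (F2) to $T$, regarding $\varepsilon$ as a constant function. By continuity at $(0,0)$, there exist $\delta\in(0,1]$ and $C_2>0$ such that $T(\varepsilon,a(\cdot),\cdot)$ is defined and has $H^s$ norm at most $C_2$, whenever $\vert\varepsilon\vert\leq\delta$ and $a\in H^s(M,V)$ satisfies $\Vert a\Vert_s\leq\delta$. Given $u\neq0$, we set
$$
\varepsilon=\frac m\delta\sum_{k=1}^m\Vert u_k\Vert_s^{1/j_k},\qquad a=\sum_{k=1}^m\varepsilon^{-j_k}u_k\,b_{I_k}.
$$
Then $\Vert a\Vert_s\leq\sum_k(\delta/m)^{j_k}\leq\delta$ and $Z^\varepsilon_{a(x)}=\sum_ku_k(x)X_{I_k}$. If $u$ is so small that $\varepsilon\leq\min(\delta,\eta/C_2)$, then \eqref{fact} and Lemma \ref{lem_subst} give
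$$
\phi(u)=W\big[\varepsilon\,T(\varepsilon,a(\cdot),\cdot)\big],\qquad d_{SR}(e,\phi(u))\leq C_1C_2\,\varepsilon .
$$
This is \eqref{upper}.

A submersion is an open map, so by \eqref{upper} every $d_{SR}$-ball centered at $e$ is a neighborhood of $e$ in $\D$. Conversely, every neighborhood of $e$ contains such a ball, by Lemma \ref{lem_local}. Right translations are both homeomorphisms and isometries, so the two topologies coincide. Finally, $\mathcal{R}(e)$ is an open subgroup of the connected group $\D$, and hence $\mathcal{R}(e)=\D$.\qed

\section{Conclusion}
The reachability theorem of \cite{AT} comes down to the finite-dimensional identity \eqref{fact}. The exponents $1/j_k$ arise only from the choice of $\varepsilon$ in Step 5, and the Sobolev spaces enter only through (F1) and (F2). Because the identity is exact, the submersion can be chosen in advance, independently of the horizontal paths, and this is why it is smooth.

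The opposite estimate has been obtained here only in constant rank. That assumption serves to write an element of $\mathcal{H}_e$ as a combination of the $X_i$ with controlled $H^s$ coefficients. We make no claim about \eqref{lower} when the rank varies.

\appendix
\section{Proof of Theorem \ref{thm_converse}}\label{app}
We lift a horizontal curve through $\phi$, in the same way as \eqref{ode} lifts an integral curve through $W$.

\paragraph{Step 1: Differential of the exponential.}
For $\alpha\in\R^m$, let $\iota\alpha=\sum_k\alpha_kb_{I_k}$ and $E(\varepsilon,\alpha,x)=e^{Z^\varepsilon_{\iota\alpha}}(x)$. Since the family is adapted, we can write $X_I=\sum_{j_k\leq\vert I\vert}\pi_{kI}X_{I_k}$ for $\vert I\vert\leq N$, with smooth functions $\pi_{kI}$, taking the trivial decomposition when $I$ is one of the $I_k$. Define $\Pi(\varepsilon,y):V\to\R^m$ by
$$
(\Pi(\varepsilon,y)a)_k=\sum_{j_k\leq\vert I\vert\leq N}\varepsilon^{\vert I\vert-j_k}\pi_{kI}(y)\,a_I .
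$$
Then $\Pi$ is smooth, $\Pi\iota=\mathrm{Id}$, and $Z^\varepsilon_a(y)=Z^\varepsilon_{\iota\Pi(\varepsilon,y)a}(y)$. Differentiating \eqref{fact} with the help of \eqref{diff}, we get
\begin{equation}\label{diffE}
\partial_\alpha E.h=Z^\varepsilon_{\iota Gh}(E),\qquad\text{where}\quad G(\varepsilon,\alpha,x)=\Pi(\varepsilon,E)\,A(\varepsilon,T,x)\,(\partial_aT)\,\iota ,
\end{equation}
and where $T$ and $\partial_aT$ are evaluated at $(\varepsilon,\iota\alpha,x)$. At $a=0$, equation \eqref{ode} gives $T=t^0$ and $\partial_aT=B(\varepsilon,t^0,x)$. Hence $G(\varepsilon,0,x)=\mathrm{Id}$, and $G$ is invertible for $(\varepsilon,\alpha)$ small and all $x$.

By (F1) and (F2), there exist $\kappa\in(0,1]$ and $\Lambda>0$ with the following property. For $\vert\varepsilon\vert\leq\kappa$ and $\alpha\in H^s(M,\R^m)$ with $\Vert\alpha\Vert_s\leq\kappa$, multiplication by $G(\varepsilon,\alpha(\cdot),\cdot)^{-1}$ is an operator on $H^s(M,\R^m)$ of norm at most $\Lambda$, which is Lipschitz in $\alpha$.

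\paragraph{Step 2: Lifting a horizontal curve.}
Let $\psi\neq e$ be close to $e$. By Theorem \ref{thm_main}, $d_{SR}(e,\psi)$ is positive and small. Take a horizontal curve $\psi(\cdot)$ from $e$ to $\psi$, of length $L\leq2d_{SR}(e,\psi)$, with logarithmic velocity $X(\cdot)$. It stays in $\mathcal{O}$ by Lemma \ref{lem_local}.

The $X_{I_k}$ with $j_k=1$ span $\Delta$, which is a smooth subbundle of $TM$. Using a smooth right inverse, we write $X(t)=\sum_kv_k(t)X_{I_k}$, where $v(t)\in H^s(M,\R^m)$ is a bounded linear function of $X(t)$, and $v_k=0$ if $j_k>1$. By Lemma \ref{lem_local}, $w(t)=v(t)\circ\psi(t)$ satisfies $\int_0^1\Vert w(t)\Vert_s\,\d t\leq C_3L$, with $C_3>0$ independent of the curve.

Set $\varepsilon=2\Lambda C_3L/\kappa$, which is at most $\kappa$ if $\psi$ is close enough to $e$. In the space $H^s(M,\R^m)$, consider the Cauchy problem
$$
\dot\alpha(t)=\varepsilon^{-1}\,G(\varepsilon,\alpha(t)(\cdot),\cdot)^{-1}\,w(t),\qquad\alpha(0)=0 .
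$$
The right-hand side is Lipschitz in $\alpha$ on the ball of radius $\kappa$, with a constant that is integrable in time. While the solution is in this ball, it satisfies $\Vert\alpha(t)\Vert_s\leq\varepsilon^{-1}\Lambda C_3L=\kappa/2$. It is therefore defined on $[0,1]$.

Fix $x\in M$. By \eqref{diffE}, the curve $y(t)=E(\varepsilon,\alpha(t)(x),x)$ solves
$$
\dot y(t)=\sum_{j_k=1}w_k(t)(x)\,X_{I_k}(y(t)),\qquad y(0)=x .
$$
So does $t\mapsto\psi(t)(x)$, and the two curves coincide by uniqueness. Thus $\psi=\phi(u)$ with $u_k=\varepsilon^{j_k}\alpha_k(1)$, and
$$
\Vert u_k\Vert_s^{1/j_k}\leq\varepsilon\leq\frac{4\Lambda C_3}{\kappa}\,d_{SR}(e,\psi).
$$
This proves \eqref{lower}, and shows that $u\in\mathcal{U}$ for $\psi$ close enough to $e$. For $\psi=e$ we take $u=0$.

If $m=d$, then $\d\phi(0)$ is an isomorphism, and $\phi$ is injective near $0$. For $u$ small, the preimage of $\phi(u)$ constructed above is small, so it is equal to $u$.\qed

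\end{document}
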